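\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Sharp finite-sample accuracy of the multiplier bootstrap score test for Tobit specification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Tobit specification test of Li, Song, Wang and Zhang (2026), which cumulates generalized residuals along the estimated index and is calibrated by a multiplier bootstrap. Its validity is known asymptotically, for a fixed number $p$ of covariates, a nonzero coefficient vector and a continuously distributed index, through an expansion with a remainder of order $n^{-1/4}$. We prove a finite-sample Gaussian coupling that needs none of these three conditions. The maximum likelihood estimator coincides with a Gaussian vector with high probability, and the residual process is uniformly close to a process that is Gaussian given this vector. The error is $\sqrt{ph}$ up to logarithmic factors, where $h$ is the largest leverage, and hence $p/\sqrt n$ for balanced designs. Unless the design is nearly saturated, the same bound holds for the size error of the unmodified test, with known or unknown scale. Explicit designs show that the coupling rate is optimal up to logarithms, that the size error can be of exact order $n^{-1/2}$ with one covariate, and that the test can fail when $p$ is of order $\sqrt n$.
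\end{abstract}

\section{Introduction}

Outcomes such as hours of work or expenditure on a durable good are zero for a large share of the population, and the Tobit model is the standard way to relate them to covariates. Its maximum likelihood estimator is in general inconsistent when the model is wrong, so the fit should be checked. A check is informative only if its actual size is close to the nominal one for the design at hand, which may involve many covariates, discrete covariates, or covariates with little effect.

Specification tests fall into two groups. Local methods smooth the residuals and require a bandwidth; see \citet{Koul2014} for the Tobit model. Global methods cumulate the residuals \citep{Stute1997}, and cumulating along the fitted index keeps the process one-dimensional \citep{StuteZhu2002,Lin2002}. \citet{LSWZ}, henceforth LSWZ, developed this approach for the generalized Tobit residual. They proved that the process converges weakly to a Gaussian limit (their Theorems 3.1 and 3.7) and that a multiplier bootstrap reproduces the limit (their Theorems 3.6 and 3.10).

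These results have three restrictions. They give no bound on the size error, and the underlying expansion has remainder $O_p(n^{-1/4}\sqrt{\log n})$. They keep $p$ fixed, while the simulations of LSWZ show over-rejection with twelve covariates. They also assume a nonzero coefficient vector and a continuously distributed index, which excludes models with zero slopes and models with only discrete covariates.

The wider literature does not remove these restrictions. For related residual processes with a growing number of parameters and no sparsity, limit theory was obtained for $p=o(n^{1/5})$ by \citet{TanZhu2019}, and for $p=o(n^{1/3})$ up to logarithms by \citet{TanGuoZhu} and \citet{Hu2026}. For the empirical distribution of linear regression residuals, \citet{Mammen1996} identified a bias that appears at $p\asymp\sqrt n$. On the question of accuracy, \citet{Lopes2026} and \citet{CCKK2026} recently proved nearly $n^{-1/2}$ Gaussian approximations for maxima of sums with general covariance. Those results concern a fixed family of sums. Here the family is selected by the estimator, and it depends on the estimator discontinuously. Replacing the estimated index by the true one causes the $n^{-1/4}$ remainder. If the true index has ties, the effect of this replacement need not even vanish.

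This paper makes three contributions. First, we prove a finite-sample Gaussian coupling that keeps the estimated ordering of the observations exactly. It assumes only a fourth-moment condition on the design and a bounded signal-to-noise ratio, and its error is $p/\sqrt n$, up to logarithms, for balanced designs. Second, we deduce the same bound for the size error of the LSWZ test. The bound is uniform in the coefficient vector, including zero, and it covers discrete covariates and dimensions up to $\sqrt n/(\log n)^{c}$. Third, we show that the coupling rate, the exponent $1/2$ in the size error, and the exponent $1/2$ in the range of dimensions are all best possible.

The proof uses several known devices: the extraction of a smooth component from the law of each observation \citep[see][]{Bally2016}, dyadic decomposition of partial sums \citep{KMT1975}, the martingale embedding method of \citet{EMZ2020}, and a bound for matrix square roots in the spirit of \citet{Kato1973}. The main new step is to couple the partial sums along all possible orderings at once, with a single Gaussian score shared by all of them. A change of variables then makes the estimator exactly equal to an affine function of that score.

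Section 2 describes the model and the test. Section 3 states the coupling, the size bound and the lower bounds, and Section 4 concludes. Appendix A contains the assumptions and all proofs.

\section{The Score-based Specification Test}

\subsection{Testing Framework}

Under correct specification,
\begin{equation}\label{model}
Y_i=\max(0,\,X_i^\top\beta_0+\sigma_0e_i),\qquad i=1,\dots,n,\quad n\ge3,
\end{equation}
with independent standard normal errors $e_i$. The covariates $X_i\in\R^p$ are deterministic; random covariates are treated by conditioning in Corollary \ref{cor:iid}. We use the parametrization $\theta=(b^\top,\gamma)^\top=(\beta^\top/\sigma,1/\sigma)^\top$ of \citet{Olsen1978}, in which the log-likelihood is concave. If the scale is known, we set $\sigma=1$ and delete the coordinate $\gamma$. The two cases are treated together, and $k\in\{p,p+1\}$ denotes the dimension of $\theta$.

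Let $d_i=I(Y_i>0)$ and $\lambda=\phi/\Phi$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. The log-likelihood contribution and the generalized residual are
\begin{align*}
l_i(\theta)&=d_i\{\log\gamma-\tfrac12(\gamma Y_i-X_i^\top b)^2\}+(1-d_i)\log\Phi(-X_i^\top b),\\
m_i(\theta)&=d_i(\gamma Y_i-X_i^\top b)-(1-d_i)\lambda(-X_i^\top b).
\end{align*}
The score is $s_i(\theta)=\nabla l_i(\theta)$, and its $b$-component is $X_im_i(\theta)$. We write $m_i$ and $s_i$ for the values at the true parameter $\theta_0$; both have mean zero.

\subsection{The Test Statistic and Its Bootstrap}

Let $\hat\theta$ be the maximum likelihood estimator, $\hat b$ its $b$-component, and $A(b,t)=\{i:X_i^\top b\le t\}$. The process and the statistic of LSWZ are
\[
U_n(t)=\frac1{\sqrt n}\sum_{i\in A(\hat b,t)}m_i(\hat\theta),\qquad KS_n=\sup_{t\in\R}|U_n(t)|.
\]
For $A\subset\{1,\dots,n\}$ put $\hat G_A=-n^{-1}\sum_{i\in A}\nabla m_i(\hat\theta)$, $\hat H=-n^{-1}\sum_i\nabla^2l_i(\hat\theta)$, and
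\[
\hat\psi_i(A)=m_i(\hat\theta)I(i\in A)-\hat G_A^\top\hat H^{-1}s_i(\hat\theta).
\]
With independent standard normal multipliers $V_i$, as in the algorithm of LSWZ, the bootstrap statistic is
\[
KS_n^*=\sup_{t\in\R}\Bigl|\frac1{\sqrt n}\sum_{i=1}^nV_i\,\hat\psi_i\bigl(A(\hat b,t)\bigr)\Bigr|.
\]
The total score vanishes at $\hat\theta$, so both statistics are the same as in the parametrization $(\beta,\sigma)$. The exact and the simulated $p$-values are
\[
\hat\pi=\P^*(KS_n^*>KS_n),\qquad
\hat\pi_B=\frac{1+\sum_{j=1}^BI(KS_n^{*(j)}>KS_n)}{B+1},
\]
where $\P^*$ is probability given the data and the $KS_n^{*(j)}$ are independent bootstrap draws. If $\hat\theta$ or $\hat H^{-1}$ does not exist, these quantities may be defined arbitrarily.

The population versions are $H=n^{-1}\sum_i\E s_is_i^\top$, $G_A=n^{-1}\sum_{i\in A}\E m_is_i$ and $\psi_i(A)=m_iI(i\in A)-G_A^\top H^{-1}s_i$. The covariance kernel of $n^{-1/2}\sum_i\psi_i(A)$ is
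\begin{equation}\label{kernel}
\Gamma(A,A')=\frac1n\sum_{i\in A\cap A'}\E m_i^2-G_A^\top H^{-1}G_{A'}.
\end{equation}

\section{Finite-sample Properties}

Assumptions (B1) and (B2) in Appendix A bound, by one constant $K$, the normalized fourth moment of every linear combination of the covariates and the signal-to-noise ratio. The results are expressed through the largest leverage,
\[
h=\max_{i\le n}X_i^\top\Bigl(\sum_{j=1}^nX_jX_j^\top\Bigr)^{-1}X_i,\qquad \delta_n=\sqrt{ph}.
\]
Always $h\ge p/n$, and $\delta_n\asymp p/\sqrt n$ when the design is balanced, that is, $h\asymp p/n$. In the statements below, $C$ depends only on $K$ and $c$ is an absolute constant.

\subsection{Null Distribution}

Our main result is the following.

\begin{Theorem}\label{thm:coupling}
Suppose that \eqref{model}, (B1) and (B2) hold, with known or unknown scale. The data can be realized on one probability space with a vector $\theta^\circ$, whose $b$-component is $b^\circ$, and a process $W_n$ such that:
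\begin{enumerate}
\item[(i)] $\theta^\circ\sim N(\theta_0,(nH)^{-1})$;
\item[(ii)] given $\theta^\circ$, the process $W_n$ is centered Gaussian with covariance function $\Gamma(A(b^\circ,t),A(b^\circ,t'))$;
\item[(iii)] with $\varepsilon_n=C\delta_n(\log n)^c$,
\[
\P\Bigl(\hat\theta=\theta^\circ\ \text{ and }\ \sup_{t\in\R}|U_n(t)-W_n(t)|\le\varepsilon_n\Bigr)\ge1-\varepsilon_n .
\]
\end{enumerate}
\end{Theorem}

{\bf Remark 1:} The exact equality in (iii) is what removes the continuity assumption, since an arbitrarily small change in $\hat b$ can reorder many observations. The theorem does not require the ordering to stabilize. If $\beta_0=0$, for example, the direction of $b^\circ$ remains random for all $n$, and $W_n$ is a mixture of Gaussian processes.

\subsection{Accuracy of the Multiplier Bootstrap}

The bootstrap uses the estimated ordering, so it estimates the conditional law in (ii). To pass from a coupling to a size bound, this law must be nondegenerate. Define
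\[
v_n^2=\essinf_{b\in\R^p}\ \max_{t\in\R}\ \Gamma(A(b,t),A(b,t)),
\]
where the essential infimum refers to Lebesgue measure.

\begin{Theorem}\label{thm:size}
Under the assumptions of Theorem \ref{thm:coupling},
\[
\sup_{0<\tau<1}\bigl|\P(\hat\pi\le\tau)-\tau\bigr|\le\frac{C\delta_n(\log n)^c}{v_n}.
\]
For every $B$, the same bound holds for $\sup_\tau|\P(\hat\pi_B\le\tau)-\lfloor\tau(B+1)\rfloor/(B+1)|$. If no covariate vector occurs more than $n/(128K)$ times, then $v_n\ge1/C$, whatever the value of $p$.
\end{Theorem}

For balanced designs without heavily repeated covariate vectors, the test is therefore valid whenever $p(\log n)^c/\sqrt n\to0$. In the sampling framework of LSWZ we obtain the following consequence.

\begin{Corollary}\label{cor:iid}
Let $p$ be fixed and let the $X_i$ in \eqref{model} be i.i.d.\ and independent of the errors. Suppose that $\E\|X_1\|^4<\infty$, that $\E X_1X_1^\top$ is nonsingular, and that the law of $X_1$ is not concentrated on $p$ points. Then $\sup_\tau|\P(\hat\pi\le\tau)-\tau|\to0$, uniformly for $\beta_0/\sigma_0$ in bounded sets. If $\|X_1\|$ has a finite exponential moment, the error is $O(n^{-1/2}(\log n)^c)$.
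\end{Corollary}

{\bf Remark 2:} The support condition cannot be dropped. If the covariates take only $p$ linearly independent values, the likelihood equations force the residuals to sum to zero at each value, so that $U_n\equiv0$.

\subsection{Sharpness of the Bounds}

The next theorem concerns the known-scale test. Put $\lambda_0=\lambda(0)=\sqrt{2/\pi}$.

\begin{Theorem}\label{thm:sharp}
In (a) and (b), let $n=2q^2$, where $q$ is a power of two.
\begin{enumerate}
\item[(a)] For all large $n$ and every $1\le p\le q$, there is a design with $K=3$ and $\delta_n=p/\sqrt n$ that has the following property at $\beta_0=0$. If $(\theta^\circ,W_n)$ satisfies (i) and (ii) of Theorem \ref{thm:coupling} and $\P(\sup_t|U_n(t)-W_n(t)|>\varepsilon)\le\varepsilon$, then $\varepsilon\ge\delta_n/\{C(\log n)^c\}$.
\item[(b)] For all $\tau,\alpha\in(0,1)$, there are an integer $\kappa$ and designs with $p=\kappa\sqrt{n/2}$, $h=p/n$, $K=3\kappa^2$ and $\liminf v_n>0$ such that, in the correctly specified model with $\beta_0=0$,
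\[
\liminf_{n\to\infty}\P(\hat\pi\le\tau)\ge1-\alpha.
\]
\item[(c)] For odd $n$, there are designs with $p=1$, $K=3$, $h\le3/n$ and $v_n\ge1/2$ such that, at $\beta_0=1$ and for every fixed $\tau\in(0,1)$,
\[
\P(\hat\pi\le\tau)=\tau+\frac{2\lambda_0(1-\lambda_0)}{\sqrt{1+\lambda_0^2}}\,
\frac{\phi(\Phi^{-1}(1-\tau/2))}{\sqrt n}+o(n^{-1/2}).
\]
\end{enumerate}
\end{Theorem}

Parts (a) and (b) come from a bias of order $p/\sqrt n$ in the cumulated residuals. Part (c) comes from the different shapes of a single residual and its multiplier version, an effect familiar from corrected diffusion approximations \citep{Siegmund1979}. Part (a) shows that Theorem \ref{thm:coupling} is optimal up to logarithms throughout the range $p\le\sqrt{n/2}$. For the size error, (b) and (c) give sharpness at the two ends, $p\asymp\sqrt n$ and $p=1$. We do not claim a matching lower bound for the size at intermediate dimensions, where the two-sided statistic may cancel the bias to first order.

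\section{Conclusion}

The multiplier bootstrap score test is more accurate, and more widely valid, than its first-order expansion indicates. For balanced, nondegenerate designs its size error is at most $p/\sqrt n$ up to logarithms, even when the index is discrete or the coefficients vanish. Since the test is unchanged, the consistency and local power results of LSWZ continue to apply under their conditions. We have not optimized the logarithmic factor.

\section*{Appendix A: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $\eta_i=X_i^\top\beta_0/\sigma_0$. The assumptions, for a constant $K\ge1$, are:
\begin{itemize}
\item[(B1)] $\sum_iX_iX_i^\top$ is nonsingular, and $n^{-1}\sum_i(X_i^\top a)^4\le K\{n^{-1}\sum_i(X_i^\top a)^2\}^2$ for all $a\in\R^p$.
\item[(B2)] $n^{-1}\sum_i\eta_i^2\le K$.
\end{itemize}

\paragraph{Conventions.} Norms are Euclidean or operator norms, and $L=\log n$. The constants $C$ and $c$ may change from line to line. We write $x\lesssim y$ for $x\le CL^cy$, and $\tO(y)$ for a quantity whose norm is $\lesssim y$. An event is \emph{typical} if its complement has probability at most $Cn^{-3}$. We may assume that $n$ exceeds a constant depending on $K$, because $\delta_n\ge n^{-1/2}$ and $v_n\le1$.

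By a linear change of coordinates we take $n^{-1}\sum_iX_iX_i^\top=I$ and $\sigma_0=1$. Then $\|\beta_0\|^2\le K$ and $\max_i\|X_i\|^2=nh$. Applying (B1) with $a=X_i$ gives
\begin{equation}\label{basic}
p\le nh\le\sqrt{Kn},\qquad p/\sqrt n\le\delta_n\le\sqrt K.
\end{equation}
In particular $\tO(\sqrt{p/n})=o(1)$. Let $J=\{i:|\eta_i|\le2K\}$. By (B2), $|J^c|\le n/(4K)$, so (B1) and the Cauchy--Schwarz inequality give
\begin{equation}\label{J}
|J|\ge3n/4,\qquad n^{-1}\textstyle\sum_{i\in J}X_iX_i^\top\succeq I/2.
\end{equation}

Call $\cC(b)=\{A(b,t):t\in\R\}$ the \emph{chain} of $b$. It has at most $n+1$ members and is determined by the signs of the $N=\binom n2$ linear forms $(X_i-X_j)^\top b$. An arrangement of $N$ hyperplanes in $\R^p$ has at most $\sum_{j\le p}2^j\binom Nj\le(2N+1)^p$ faces, so there are at most $n^{2p}$ chains. Let $\mathcal A$ be their union.

The first three derivatives of $\lambda$ are bounded on $\R$. Indeed, $\log\Phi(x)+x^2/2=\log\int_0^\infty e^{xt}\phi(t)\,dt$. Its derivatives of orders two to four are cumulants of a truncated normal law, which is log-concave with variance at most one.

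\paragraph{An auxiliary sample.} For $i\in J$, the density of $Y_i$ on $(1,3)$ is at least $\pi_0=\phi(2K+3)$. Hence a sample $Y'$ with the law of the data can be generated as follows, independently over $i$. Draw independent standard normal $g_{i1},g_{i2}$ and an independent label $\nu_i\in\{0,1,2\}$. For $i\in J$ the labels $1$ and $2$ each have probability $\pi_0$; for $i\notin J$ the label is $0$. If $\nu_i=j\ge1$, put $Y_i'=j+\Phi(g_{ij})$. Otherwise draw $Y'_i$, independently of $(g_{i1},g_{i2})$, from the normalized remainder of the law of $Y_i$. Write $g=(g_{ij})\in\R^{2n}$.

From now on $m_i$ and $s_i$ are computed from $Y'$, and
\[
U_A=n^{-1/2}\sum_{i\in A}m_i,\qquad S=n^{-1/2}\sum_is_i.
\]
With $\omega_i=1+|\eta_i|$ and $r_i=d_i(1-Y_i'm_i)/\omega_i$ we have $s_i=(m_iX_i^\top,\omega_ir_i)^\top$. In terms of a latent error $e_i$, $|m_i|\le1+|e_i|$ and $|r_i|\le1+e_i^2$. Thus the centered vector
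\[
\chi_i=(m_i,r_i,g_{i1},g_{i2})^\top
\]
satisfies $(\E\|\chi_i\|^j)^{1/j}\le Cj$ for $j\ge1$. The events $E_i=\{\|\chi_i\|\le L^2\}$ therefore fail with probability at most $Ce^{-L^2/C}$. When a concentration inequality is applied to functions of the observations, we first multiply the $i$th summand by $I(E_i)$. This changes nothing on the typical event $\bigcap_iE_i$. It changes expectations by $O(n^{-10})$, since all summands below are bounded by polynomials in $n$ and $\|\chi_i\|$.

\begin{lemma}\label{lem:hidden}
Let $D=\Cov(g,S)$ and $R=(D^\top D)^{1/2}$. Then $C^{-1}I\preceq R^2\preceq H\preceq CI$. With $Q=DR^{-1}$, the vector $Z'=Q^\top g$ is $N(0,I_k)$ and $\Cov(S,Z')=R$. For $w=(y,z)\in\R^k\times\R^k$ with $y=(y_b,y_\gamma)$, the seminorms
\[
N_i(w)=|X_i^\top y_b|+\omega_i|y_\gamma|+\sqrt n\,\{|(Qz)_{i1}|+|(Qz)_{i2}|\}
\]
satisfy
\begin{equation}\label{N}
n^{-1}\textstyle\sum_iN_i(w)^4\le C\|w\|^4,\qquad N_i(w)\le C\sqrt{nh}\,\|w\|.
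\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:hidden}]
For an uncensored observation, $\partial s_i/\partial Y'_i=(X_i^\top,\eta_i-2Y_i')^\top$. Use Gaussian integration by parts and $\E[2\Phi(g_{ij})\phi(g_{ij})]=\E\phi(g_{ij})$. Row $(i,j)$ of $D$ is then
\[
c_1n^{-1/2}(X_i^\top,\ \eta_i-2j-1)\,I(i\in J),\qquad c_1=\pi_0\,\E\phi(g_{11}).
\]
Hence
\[
\|Dy\|^2=\frac{2c_1^2}n\sum_{i\in J}\bigl[\{X_i^\top(y_b+y_\gamma\beta_0)-4y_\gamma\}^2+y_\gamma^2\bigr].
\]
Since $(x-4u)^2+u^2\ge(x^2+u^2)/18$, \eqref{J} and $\|\beta_0\|^2\le K$ give $R^2\succeq C^{-1}I$. Next, $Q^\top Q=I$ and $\Cov(S,Z')=D^\top Q=R$, so $H-R^2=\Cov(S-RZ')\succeq0$. Finally, $n^{-1}\sum_i\omega_i^4\le C$ by (B1) and (B2). Together with (B1) and the form of $D$, this gives $H\preceq CI$ and \eqref{N}.
\end{proof}

Let $Y(z)$ be the sample obtained from $Y'$ by replacing $g$ with $g+Qz$. If $Z\sim N(0,I_k)$ is independent of the auxiliary variables, then $g+Q(Z-Z')$ is again standard normal, and so
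\begin{equation}\label{resample}
Y(Z-Z')\ \text{has the law of the data.}
\end{equation}
Put $c_A=\Cov(Z',U_A)$. Both $c_A$ and $G_A=\Cov(S,U_A)$ have norm at most $C$.

\begin{lemma}\label{lem:expand}
On a typical event determined by the auxiliary variables, the following holds for all $\|z\|\le\rho=L\sqrt p$. The likelihood of $Y(z)$ has a unique maximizer $\theta_0+n^{-1/2}y(z)$, with $\|y(z)\|\lesssim\sqrt p$ and
\begin{equation}\label{mle}
Hy(z)=S+Rz+\Delta(z),\qquad \|\Delta(z)\|\lesssim p/\sqrt n,\qquad \mathrm{Lip}(\Delta)\lesssim\sqrt{p/n}.
\end{equation}
Uniformly in $A\in\mathcal A$, the sum over $A$ of the fitted residuals of $Y(z)$, divided by $\sqrt n$, equals
\begin{equation}\label{resid}
U_A+c_A^\top z-G_A^\top H^{-1}(S+Rz)+\tO(p/\sqrt n).
\end{equation}
For the sample $Y'=Y(0)$, moreover,
\begin{equation}\label{psi}
\max_{A\in\mathcal A}\ n^{-1}\textstyle\sum_i\{\hat\psi_i(A)-\psi_i(A)\}^2\lesssim p/n.
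\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:expand}]
For $w=(y,z)$, let $l_i(w)$ and $m_i(w)$ be evaluated at the parameter $\theta_0+n^{-1/2}y$ and the sample $Y(z)$. Put $\mathcal L(w)=\sum_il_i(w)$ and $\mathcal U_A(w)=n^{-1/2}\sum_{i\in A}m_i(w)$. We work on a ball $\|w\|\lesssim\sqrt p$. There $\gamma\in[1/2,2]$, and $n^{-1/2}N_i(w)\lesssim1$ by \eqref{basic} and \eqref{N}.

\emph{Step 1 (derivatives).} On $E_i$,
\begin{equation}\label{deriv}
|\nabla^jf(w)[v_1,\dots,v_j]|\lesssim n^{-j/2}N_i(v_1)\cdots N_i(v_j)
\end{equation}
for $f=m_i$, $j=1,2$, and for $f=l_i$, $j=2,3$. For a censored observation this follows from the bounds on the derivatives of $\lambda$. For an uncensored one, $m_i(w)=\gamma Y_i(z)-X_i^\top b$. Here $|Y_i(z)|\lesssim\omega_i$, and $Y_i(z)$ is either constant or equal to $\nu_i+\Phi((g+Qz)_{i\nu_i})$. Thus \eqref{deriv} holds for $m_i$ with $j\le3$, and $|m_i(w)|\lesssim1$. The claim for $l_i=\log\gamma-m_i^2/2$ follows. By \eqref{N} and H\"older's inequality,
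\[
\|\nabla^3\mathcal L(w)\|+\max_A\|\nabla^2\mathcal U_A(w)\|\lesssim n^{-1/2}.
\]

\emph{Step 2 (concentration at the origin).} For unit vectors $v,v'$, both $\nabla^2\mathcal L(0)[v,v']$ and $\nabla\mathcal U_A(0)[v]$ are sums of independent terms whose squared bounds add up to $\lesssim1/n$. For a unit linear functional of $S$ the corresponding sum is $\lesssim1$. Apply Hoeffding's inequality on $1/4$-nets of the unit spheres, with a union bound over $\mathcal A$. The number of events is at most $e^{CpL}$, so typically
\[
\|S\|\lesssim\sqrt p,\qquad
\|\nabla^2\mathcal L(0)-\E\nabla^2\mathcal L(0)\|+\max_{A\in\mathcal A}\|\nabla\mathcal U_A(0)-\E\nabla\mathcal U_A(0)\|\lesssim\sqrt{p/n}.
\]
The information identities give $\E\partial_y^2\mathcal L(0)=-H$ and $\E\partial_y\mathcal U_A(0)=-G_A$. Gaussian integration by parts gives $\E\partial_z\partial_y\mathcal L(0)=R$ and $\E\partial_z\mathcal U_A(0)=c_A$.

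\emph{Step 3 (the estimator).} The function $\Psi(w)=\partial_y\mathcal L(w)-(S-Hy+Rz)$ vanishes at zero, and its derivative is $\tO(\sqrt{p/n})$ by Steps 1 and 2. So $y\mapsto H^{-1}\{S+Rz+\Psi(y,z)\}$ is a contraction of the ball of radius $2\|H^{-1}\|(\|S\|+\|R\|\rho)+\rho$. Its fixed point $y(z)$ is $C$-Lipschitz in $z$. It is a stationary point of a concave function with negative definite Hessian there, hence the unique global maximizer. Taking $\Delta(z)=\Psi(y(z),z)$ proves \eqref{mle}. Likewise $\mathcal U_A(y,z)=U_A-G_A^\top y+c_A^\top z+\tO(p/\sqrt n)$, which gives \eqref{resid}.

\emph{Step 4 (bootstrap summands).} At $z=0$, Steps 1 and 2 show that $\hat H-H$ and $\hat G_A-G_A$ are $\tO(\sqrt{p/n})$. So is $\hat H^{-1}\hat G_A-H^{-1}G_A$. Abbreviate $N_i(a,0)$ to $N_i(a)$. We have $|a^\top s_i|\lesssim N_i(a)$ and, by \eqref{deriv},
\[
|m_i(\hat\theta)-m_i|\lesssim n^{-1/2}N_i(y(0)),\qquad
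|a^\top\{s_i(\hat\theta)-s_i\}|\lesssim n^{-1/2}N_i(a)N_i(y(0)).
\]
Squaring, averaging over $i$ and using \eqref{N} gives \eqref{psi}.
\end{proof}

For positive semidefinite matrices write $\|v\|_P=(v^\top Pv)^{1/2}$ and
\[
d(P,P')=\sup_{\|v\|=1}\bigl|\|v\|_P-\|v\|_{P'}\bigr|.
\]

\begin{lemma}\label{lem:matrix}
(i) Let $\tilde P=P_0+\sum_{i=1}^nP_i$ be a sum of positive semidefinite $N\times N$ matrices, where $P_0$ is deterministic and $P_1,\dots,P_n$ are independent with $\|P_i\|\le a^2$. For $x\ge1$,
\[
\P\{d(\tilde P,\E\tilde P)>Ca\sqrt x\}\le4nNe^{-x}.
\]
(ii) If $d(P,P')\le\epsilon\le\Lambda$ and $\|P\|,\|P'\|\le\Lambda^2$, then
\[
\|P^{1/2}-P'^{1/2}\|\le2\epsilon+6\epsilon\log(\Lambda/\epsilon).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:matrix}]
(i) Adding $P_0$ to both arguments does not increase $d$, so let $P_0=0$ and $P=\E\tilde P$. We use the matrix Bernstein inequality \citep[Theorem 1.4]{Tropp2012}: if independent centered symmetric matrices $M_i$ satisfy $\|M_i\|\le u$ and $\|\sum_i\E M_i^2\|\le u$, then $\|\sum_iM_i\|\le C(\sqrt{ux}+ux)$ with probability at least $1-2Ne^{-x}$. It applies to
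\[
M_i=(P+s^2I)^{-1/2}(P_i-\E P_i)(P+s^2I)^{-1/2},\qquad u=a^2/s^2.
\]
Take $s=2^ja\sqrt x$ for $j=0,\dots,n$. Outside an event of probability $4nNe^{-x}$, for all these $s$ and all unit $v$,
\[
\bigl|\|v\|_{\tilde P}^2-\|v\|_P^2\bigr|\le C(a\sqrt x/s)(\|v\|_P^2+s^2).
\]
Since $\|v\|_P\le a\sqrt n$, we can choose $s$ with $s/2\le\max(\|v\|_P,a\sqrt x)\le s$. If $\|v\|_P\ge a\sqrt x$, divide by $\|v\|_{\tilde P}+\|v\|_P$. Otherwise both norms are at most $Ca\sqrt x$.

(ii) We have
\[
P^{1/2}-P'^{1/2}=\frac2\pi\int_0^\infty s^2\{(P'+s^2I)^{-1}-(P+s^2I)^{-1}\}\,ds.
\]
The integrand has norm at most $\min(1,\Lambda^2/s^2)$. Also $P+s^2I\preceq(1+\epsilon/s)^2(P'+s^2I)$, and the same holds with the roles reversed. Inverting shows that the norm is at most $3\epsilon/s$ for $s\ge\epsilon$. Split the integral at $\epsilon$ and $\Lambda^2/\epsilon$.
\end{proof}

The next lemma is the central step. Let $Z_1\sim N(0,I_k)$ be independent of the auxiliary variables, and put
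\[
T=S+R(Z_1/\sqrt2-Z'),\qquad T_A=U_A+c_A^\top(Z_1/\sqrt2-Z').
\]

\begin{lemma}\label{lem:couple}
One can construct, together with the auxiliary variables and $Z_1$, a $\sigma$-field $\mathcal H$, an $\mathcal H$-measurable vector $T^\circ$, and variables $(T_A^{\cC})_{A\in\cC}$ for every chain $\cC$, with the following properties. Let $\mathcal G$ be the $\sigma$-field generated by the whole construction.
\begin{enumerate}
\item[(i)] For each $\cC$, the vector $(T^\circ,(T_A^{\cC})_{A\in\cC})$ is centered Gaussian with the covariance of $(T,(T_A)_{A\in\cC})$.
\item[(ii)] Typically $\|T-T^\circ\|\lesssim\delta_n$.
\item[(iii)] If $\zeta$ is independent of $\mathcal G$ and the random chain $\cC^\circ$ is measurable with respect to $\mathcal H\vee\sigma(\zeta)$, then typically $\max_{A\in\cC^\circ}|T_A-T_A^{\cC^\circ}|\lesssim\delta_n$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:couple}]
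\emph{Step 1 (dyadic coordinates).} For each chain $\cC$, order the observations so that its members are initial segments. Let $\mathcal D$ consist of the dyadic intervals of this ordering. There are at most $2n$ of them. Each observation lies in at most $CL$ of them, and each initial segment is a disjoint union of at most $CL$ of them. Write
\[
\Xi=\bigl((U_A)_{A\in\mathcal D},S,Z',Z_1\bigr)=\sum_iM_i\chi_i+(0,0,0,Z_1),
\]
where the $M_i$ are the natural deterministic coefficient matrices, with four columns. We suppress their dependence on $\cC$. The overlap bound gives $n^{-1}\sum_i(\sum_{A\in\mathcal D:\,i\in A}v_A)^2\le CL\|v\|^2$. With \eqref{N}, we obtain
\begin{equation}\label{M}
\|M_i\|^2\lesssim h,\qquad \bigl\|\textstyle\sum_iM_iM_i^\top\bigr\|\lesssim1.
\end{equation}
We have $T=\Pi\Xi$ and $T_A=u_A^\top\Xi$ for $A\in\cC$, where $\|\Pi\|+\|u_A\|\lesssim1$. The matrices $\Pi M_i$ do not depend on $\cC$. By \eqref{N} again,
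\begin{equation}\label{M4}
\textstyle\sum_i\|M_i^\top u\|^4\le C/n\qquad\text{for $u=u_A$, and for $u=\Pi^\top a$ with $\|a\|=1$.}
\end{equation}

\emph{Step 2 (martingale embedding).} Generate the $i$th auxiliary observation as a function of its own Brownian motion at time one. The conditional expectations of $\chi_i$ form a continuous martingale. Change its time by the inverse of the trace of its bracket \citep[Chapter V, Section 1]{RY}. This gives independent continuous martingales $\chi_i(t)$ and times $t_i$ with
\[
\chi_i(0)=0,\qquad \chi_i(t)=\chi_i\ \ (t\ge t_i),\qquad
d\langle\chi_i\rangle_t=\Sigma_i(t)\,dt,\qquad \tr\Sigma_i(t)=I(t<t_i).
\]
Burkholder's inequality gives $(\E t_i^{j/2})^{1/j}\le Cj^2$ for $j\ge2$. Taking $j=L$ and $t_*=L^5$ shows that $\P(t_i>t_*)$ and $\E(t_i-t_*)_+$ are $O(n^{-10})$. Realize $\sqrt{t_*}Z_1$ as the value at $t_*$ of a further independent Brownian motion.

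We obtain martingales $\Xi(t)$ on $[0,t_*]$, and typically $\Xi(t_*)=\Xi$ for all chains. Their bracket densities and the expectations of these are
\[
\tilde P_t=P_*+\sum_iM_i\Sigma_i(t)M_i^\top,\qquad P_t=\E\tilde P_t,
\]
where $P_*$ equals $I/t_*$ on the last block and zero elsewhere. Both have norm $\lesssim1$ by \eqref{M}. Define
\[
\Omega_t=\Pi P_t\Pi^\top,\qquad F_t=P_t\Pi^\top\Omega_t^{-1/2},\qquad P_t^\perp=P_t-F_tF_t^\top,
\]
and define $\tilde\Omega_t,\tilde F_t,\tilde P_t^\perp$ from $\tilde P_t$ in the same way. The matrices $\Omega_t$ and $\tilde\Omega_t$ do not depend on $\cC$. Both are at least $R^2/(2t_*)$, so their inverses have norm $\lesssim1$.

\emph{Step 3 (concentration of the brackets).} Fix $t$. We claim that with probability $1-O(n^{-10})$, for all chains and all $u$ as in \eqref{M4},
\begin{equation}\label{bracket}
\|(\tilde F_t-F_t)^\top u\|\lesssim\sqrt{p/n},\qquad
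\|(\tilde P_t^\perp)^{1/2}-(P_t^\perp)^{1/2}\|\lesssim\delta_n.
\end{equation}
By \eqref{M4}, Hoeffding's inequality, nets and a union bound, both $\tilde\Omega_t-\Omega_t$ and $\Pi(\tilde P_t-P_t)u$ are $\tO(\sqrt{p/n})$. The inverse square root is Lipschitz, with constant $\mu^{-3/2}/2$, on matrices $\succeq\mu I$. The first bound therefore follows from
\[
(\tilde F_t-F_t)^\top u=\tilde\Omega_t^{-1/2}\Pi(\tilde P_t-P_t)u+(\tilde\Omega_t^{-1/2}-\Omega_t^{-1/2})\Pi P_tu.
\]
For the second, Lemma \ref{lem:matrix}(i) with $x=CpL$ gives $d(\tilde P_t,P_t)\lesssim\sqrt{hp}=\delta_n$ for all chains. Now
\[
\|v\|_{P_t^\perp}=\min_a\|v-\Pi^\top a\|_{P_t},
\]
and the minimizer $\Omega_t^{-1}\Pi P_tv$ has norm $\lesssim\|v\|$. The same holds for $\tilde P_t$. Inserting each minimizer into the other problem gives $d(\tilde P^\perp_t,P_t^\perp)\lesssim\delta_n$. Lemma \ref{lem:matrix}(ii) completes the proof of \eqref{bracket}.

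The left sides of \eqref{bracket} are always $\lesssim1$. By Fubini's theorem and Markov's inequality, the set of times at which \eqref{bracket} fails typically has measure at most $1/n$. So on one typical event, for all chains, the integrals over $[0,t_*]$ of the squared left sides are $\lesssim p/n$ and $\lesssim\delta_n^2$, respectively.

\emph{Step 4 (a common Brownian motion).} By L\'evy's theorem,
\[
\mathsf B_1(t)=\int_0^t\tilde\Omega_s^{-1/2}\,d\{\Pi\Xi(s)\}
\]
is a standard Brownian motion in $\R^k$. It is the same for all chains. The martingale $\Xi-\int\tilde F\,d\mathsf B_1$ has zero bracket with $\mathsf B_1$ and has bracket density $\tilde P^\perp$. Integrate the pseudoinverse of $(\tilde P^\perp)^{1/2}$ against it, and add the integral of the projection onto $\ker\tilde P^\perp$ against a new independent Brownian motion. Call the result $\mathsf B_2^{\cC}$. Then $(\mathsf B_1,\mathsf B_2^{\cC})$ is a standard Brownian motion, and
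\[
\Xi(t_*)=\int_0^{t_*}\tilde F_t\,d\mathsf B_1+\int_0^{t_*}(\tilde P_t^\perp)^{1/2}\,d\mathsf B_2^{\cC}.
\]
Let $\vartheta_i\sim N(0,\Cov(\chi_i-\chi_i(t_*)))$ be independent of each other and of everything above. Typically $\max_i\|\vartheta_i\|\le n^{-4}$. The vector
\[
\Xi^{\cC}=\int_0^{t_*}F_t\,d\mathsf B_1+\int_0^{t_*}(P_t^\perp)^{1/2}\,d\mathsf B_2^{\cC}+\sum_iM_i\vartheta_i
\]
is centered Gaussian with the covariance of $\Xi$. Since $\Pi(P_t^\perp)^{1/2}=0$,
\[
T^\circ:=\Pi\Xi^{\cC}=\int_0^{t_*}\Omega_t^{1/2}\,d\mathsf B_1+\sum_i\Pi M_i\vartheta_i
\]
does not depend on $\cC$. Put $T_A^{\cC}=u_A^\top\Xi^{\cC}$ and $\mathcal H=\sigma(\mathsf B_1,\vartheta_1,\dots,\vartheta_n)$. This proves (i).

\emph{Step 5 (the errors).} The terminal value $\mathcal M$ of a continuous martingale started at zero satisfies
\begin{equation}\label{expineq}
\P(|\mathcal M|>x,\ \langle\mathcal M\rangle\le v)\le2e^{-x^2/(2v)}.
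\end{equation}
Apply this to $\int u^\top(\tilde F_t-F_t)\,d\mathsf B_1$, using Step 3. Since also $\Pi(\tilde P_t^\perp)^{1/2}=0$, every coordinate of $T-T^\circ$ is typically $\tO(\sqrt{p/n})$. Hence $\|T-T^\circ\|\lesssim p/\sqrt n$, which proves (ii). For $u=u_A$, a union bound over all pairs $(\cC,A)$ shows that these integrals are typically all $\tO(p/\sqrt n)$.

It remains to bound, for the selected chain, the integrals
\[
\mathcal M_A^{\cC}=\int_0^{t_*}u_A^\top\{(\tilde P_t^\perp)^{1/2}-(P_t^\perp)^{1/2}\}\,d\mathsf B_2^{\cC}.
\]
Their brackets are bounded, and are typically all $\lesssim\delta_n^2$. Every bounded function $f$ of $\mathsf B_1$ is its mean plus a stochastic integral against $\mathsf B_1$. Since $\mathcal M=\mathcal M_A^{\cC}$ has zero bracket with $\mathsf B_1$,
\[
\E\bigl[f\exp(a\mathcal M-a^2\langle\mathcal M\rangle/2)\bigr]=\E f\qquad(a\in\R).
\]
Thus \eqref{expineq} holds for $\mathcal M$ conditionally on $\mathsf B_1$. By independence it also holds conditionally on $\mathcal H\vee\sigma(\zeta)$. Under this conditioning $\cC^\circ$ is fixed, so a union bound over its at most $n+1$ members proves (iii).
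\end{proof}

We also need anti-concentration without a lower bound on the smallest variance. Bounds of this kind are given by \citet{Vijay2026}; we include a short proof of the version used here.

\begin{lemma}\label{lem:anti}
Let $\xi$ be a centered Gaussian vector with at most $n+1$ coordinates and largest variance $v^2>0$. Then $\|\xi\|_\infty$ has no atoms, and for $x\ge0$ and $\epsilon>0$,
\[
\P(x<\|\xi\|_\infty\le x+\epsilon)\le CL\epsilon/v+2/n.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:anti}]
There are no atoms because the maximum is attained at a nondegenerate coordinate. Suppose that $\xi_1$ has variance $v^2$. If $x\le2\epsilon$, use $\P(|\xi_1|\le3\epsilon)\le3\epsilon/v$. Now let $x>2\epsilon$.

Nazarov's inequality \citep{CCK2017} states that the maximum of $N$ jointly Gaussian variables, with arbitrary means and standard deviations at least $s$, lies in a given interval of length $\epsilon$ with probability at most $\epsilon(\sqrt{2\log N}+2)/s$. Applied to $\pm\xi_j$, it shows that the coordinates with standard deviation at least $v/2$ contribute at most $C\sqrt L\epsilon/v$.

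Write each other coordinate as $\xi_j=a_j\xi_1+\xi_j'$, with $|a_j|\le1/2$ and $\xi'$ independent of $\xi_1$. On the event in question, $|\xi_1|\le3x/2$. A coordinate can then exceed $x$ in absolute value only if $|\xi_j'|>x/4$. Among the coordinates for which $\xi_j'$ has standard deviation at most $x/(8\sqrt L)$, this has total probability at most $2/n$. For the rest, Nazarov's inequality given $\xi_1$ yields $CL\epsilon/x$, to be multiplied by $\P(|\xi_1|\le3x/2)\le2x/v$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:coupling}]
\emph{Step 1 (the data).} Take the construction of Lemma \ref{lem:couple} and a standard normal $Z_2\in\R^k$ independent of $\mathcal G$. Put $Z=(Z_1+Z_2)/\sqrt2$ and $z=Z-Z'$. By \eqref{resample} we may take $Y(z)$ as the data. Typically $\|z\|\le\rho$. Note that
\begin{equation}\label{split}
S+Rz=T+RZ_2/\sqrt2,\qquad U_A+c_A^\top z=T_A+c_A^\top Z_2/\sqrt2.
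\end{equation}
The variables $S-RZ'$ and $U_A-c_A^\top Z'$ are uncorrelated with $Z'$. Hence the variables in \eqref{split} have the same joint covariance as $(S,(U_A))$.

\emph{Step 2 (exact Gaussianity of the estimator).} Let $E\in\mathcal G$ be the typical event on which Lemma \ref{lem:expand} and Lemma \ref{lem:couple}(ii) hold. Extend $\Delta$ to $\R^k$ by composing it with the projection onto the ball of radius $\rho$. On $E$ define
\[
f(x)=\sqrt2\,R^{-1}\bigl\{T-T^\circ+\Delta\bigl((Z_1+x)/\sqrt2-Z'\bigr)\bigr\},
\]
and put $f=0$ off $E$. Given $\mathcal G$, this is a deterministic function with $\sup\|f\|\lesssim\delta_n$ and $\mathrm{Lip}(f)\lesssim\sqrt{p/n}$. In particular $\mathrm{Lip}(f)\le1/2$. By \eqref{mle}, typically
\begin{equation}\label{exact}
\sqrt nH(\hat\theta-\theta_0)=T^\circ+R\{Z_2+f(Z_2)\}/\sqrt2.
\end{equation}

The map $x\mapsto x+f(x)$ is a bi-Lipschitz bijection of $\R^k$. By a change of variables and Gaussian integration by parts, the Kullback--Leibler divergence of the conditional law of $Z_2+f(Z_2)$ from $N(0,I_k)$ is
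\[
\E\bigl[\tfrac12\|f\|^2+\tr\nabla f-\log\det(I+\nabla f)\,\big|\,\mathcal G\bigr]
\le\tfrac12\sup\|f\|^2+k\,\mathrm{Lip}(f)^2\lesssim\delta_n^2.
\]
Here $f$ and $\nabla f$ are evaluated at $Z_2$, and we used $|\mu-\log(1+\mu)|\le|\mu|^2$ for each eigenvalue $\mu$ of $\nabla f$. Apply Pinsker's inequality and a maximal coupling, conditionally on $\mathcal G$. This gives $\zeta\sim N(0,I_k)$, independent of $\mathcal G$, with
\[
\P\{\zeta\ne Z_2+f(Z_2)\}\lesssim\delta_n.
\]

\emph{Step 3 (the Gaussian objects).} Define
\[
S^\circ=T^\circ+R\zeta/\sqrt2,\qquad \theta^\circ=\theta_0+n^{-1/2}H^{-1}S^\circ,\qquad
W_A^{\cC}=T_A^{\cC}+c_A^\top\zeta/\sqrt2-G_A^\top H^{-1}S^\circ.
\]
By Lemma \ref{lem:couple}(i) and Step 1, $S^\circ\sim N(0,H)$. For each fixed chain, $(W_A^{\cC})_{A\in\cC}$ is jointly Gaussian with $S^\circ$, is uncorrelated with it, and has covariance \eqref{kernel}. It is therefore independent of $\theta^\circ$. Put $\cC^\circ=\cC(b^\circ)$ and $W_n(t)=W^{\cC^\circ}_{A(b^\circ,t)}$. There are finitely many chains, so (i) and (ii) follow.

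\emph{Step 4 (the error).} The chain $\cC^\circ$ is a function of $(T^\circ,\zeta)$, so Lemma \ref{lem:couple}(iii) applies. Outside an event of probability $\lesssim\delta_n$, all the typical events above occur and $\zeta=Z_2+f(Z_2)$. Then $\hat\theta=\theta^\circ$ by \eqref{exact}. For $A=A(\hat b,t)$, \eqref{resid} and \eqref{split} give
\[
U_n(t)-W_n(t)=T_A-T_A^{\cC^\circ}-c_A^\top f(Z_2)/\sqrt2+G_A^\top H^{-1}\Delta(z)+\tO(p/\sqrt n).
\]
This is $\tO(\delta_n)$ uniformly in $t$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:size}]
Let $F_{\cC}$ be the distribution function of $\max_{A\in\cC}|W_A^{\cC}|$.

\emph{Step 1 (the bootstrap law).} We show that typically, for some deterministic $\epsilon\lesssim\delta_n$ and all $x$,
\begin{equation}\label{bootlaw}
F_{\cC(\hat b)}(x-\epsilon)-1/n\le\P^*(KS_n^*\le x)\le F_{\cC(\hat b)}(x+\epsilon)+1/n.
\end{equation}
This depends only on the law of the data, so we may use the sample $Y'$. By \eqref{psi} and a Gaussian union bound over one chain, replacing $\hat\psi_i$ by $\psi_i$ changes $KS_n^*$ by $\tO(\sqrt{p/n})$, with conditional probability at least $1-1/(2n)$.

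For a chain $\cC$, let $\varphi_i$ be the contribution of observation $i$ to $((U_A)_{A\in\mathcal D},S)$. Put $\hat P=\sum_i\varphi_i\varphi_i^\top$ and $P=\E\hat P$. On $\bigcap_iE_i$, \eqref{M} gives $\|\varphi_i\|^2\lesssim h$ and $\|\hat P\|\lesssim1$. Lemma \ref{lem:matrix} with $x=CpL$ shows that typically $\|\hat P^{1/2}-P^{1/2}\|\lesssim\delta_n$ for all chains. Truncation contributes only $O(n^{-5})$ to the distance $d$.

Given the data, take $\cC=\cC(\hat b)$ and realize $\sum_iV_i\varphi_i$ as $\hat P^{1/2}\xi$ with $\xi$ standard normal. For $A\in\cC$ we have $n^{-1/2}\psi_i(A)=a_A^\top\varphi_i$, with deterministic vectors satisfying $\|a_A\|\lesssim1$. The vector $(a_A^\top P^{1/2}\xi)_{A\in\cC}$ has covariance $\Gamma$. Moreover, $\max_{A\in\cC}|a_A^\top(\hat P^{1/2}-P^{1/2})\xi|\lesssim\delta_n$ with conditional probability at least $1-1/(2n)$. This proves \eqref{bootlaw}.

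\emph{Step 2 (the $p$-values).} Assume $v_n>0$. Since $b^\circ$ has a density, the largest variance along $\cC^\circ$ is almost surely at least $v_n^2$. By Theorem \ref{thm:coupling}(ii) and the continuity of $F_{\cC^\circ}$,
\[
\pi^\circ=1-F_{\cC^\circ}\bigl(\sup_t|W_n(t)|\bigr)
\]
is exactly uniform on $(0,1)$. By Theorem \ref{thm:coupling}(iii), \eqref{bootlaw} and Lemma \ref{lem:anti}, $|\hat\pi-\pi^\circ|\lesssim\delta_n/v_n$ outside an event of probability $\lesssim\delta_n$. This proves the first bound.

Given the data, $(B+1)\hat\pi_B-1$ is binomial with parameters $B$ and $\hat\pi$. So $\P(\hat\pi_B\le\tau)$ is the expectation of a monotone $[0,1]$-valued function of $\hat\pi$. Replacing $\hat\pi$ by a uniform variable changes this expectation by at most the first bound, and makes the count uniform on $\{0,\dots,B\}$. This proves the second bound.

\emph{Step 3 (nondegeneracy).} For $|\eta_i|\le2K$, the covariance matrix of $(m_i,r_i)$ is continuous in $\eta_i$. It is nonsingular, because on uncensored observations $m_i$ and $r_i$ are polynomials in the response of degrees one and two. It is therefore at least $C^{-1}I$. Hence, for every set $A$,
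\begin{equation}\label{lowvar}
\Gamma(A,A)=\min_{a\in\R^k}\frac1n\sum_i\E\{m_iI(i\in A)-a^\top s_i\}^2
\ge\frac1C\min_{a\in\R^p}\frac1n\sum_{i\in J}\{I(i\in A)-X_i^\top a\}^2.
\end{equation}
Let $\alpha=1/(128K)$. For almost every $b$, distinct covariate vectors have distinct indices. If each occurs at most $\alpha n$ times, some $A\in\cC(b)$ has $\alpha n\le|A\cap J|\le2\alpha n$. By H\"older's inequality, (B1) and \eqref{J}, the last average in \eqref{lowvar} is at least
\[
\alpha-2(2\alpha)^{3/4}K^{1/4}\|a\|+\|a\|^2/2\ \ge\ \alpha-2(2\alpha)^{3/2}K^{1/2}=\alpha/2.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:iid}]
By the law of large numbers, (B1) and (B2) hold with a fixed large $K$ with probability tending to one. Also $h=O_p(n^{-1/2})$, since $\max_i\|X_i\|=O_p(n^{1/4})$.

We bound $v_n$ from below. Call a difference of two members of a chain a block. With probability $1-O(1/n)$, almost every $b$ admits $p+1$ disjoint blocks, each containing at least $c_2n$ elements of $J$, where $c_2>0$ depends only on the law of $X_1$. To see this, suppose first that the law has a nonatomic part. Its sample points are distinct, and for large $K$ a positive fraction of the sample consists of such points in $J$. Split these into $p+1$ nearly equal consecutive groups. Otherwise the law has at least $p+1$ atoms, and we take the observations equal to each of $p+1$ fixed atoms, again with $K$ large.

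The normalized indicators of these blocks are orthonormal in $\R^J$. Their squared projections on a subspace of dimension $p$ sum to at most $p$, so one of them has squared distance at least $1/(p+1)$ from the span of the covariates. By \eqref{lowvar}, that block has $\Gamma$-variance at least $c_2/\{C(p+1)\}$. By the triangle inequality, one of the two members of the chain that define it has at least a quarter of this variance. Thus $v_n$ is bounded away from zero.

Now apply Theorem \ref{thm:size} given the covariates. Under the exponential moment condition, all the events above and the bound $h=O(L^2/n)$ hold with probability $1-O(1/n)$, which gives the rate.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sharp}]
\emph{Step 1 (the design for (a) and (b)).} We use the classical construction of four-wise independent signs \citep[see][]{Alon1986}. Identify the observations with the binary vector space $\mathbb F_2\times\mathbb F_q\times\mathbb F_q$. As columns of the design take the characters $i\mapsto(-1)^{u\cdot i}$ with $u=(1,x,x^3+y)$, where $x\in\mathbb F_q$ and $y$ ranges over $\kappa$ fixed elements of $\mathbb F_q$. For (a), take $\kappa=1$ and keep any $p$ columns. Then $\sum_iX_i=0$, $n^{-1}\sum_iX_iX_i^\top=I$ and $h=p/n$.

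For fixed $y$, four of these vectors $u$ sum to zero only if they coincide in pairs. Indeed, when $x_1+x_2\ne0$, this sum and $x_1^3+x_2^3$ determine $x_1x_2$. So (B1) holds with $K=3$ for $\kappa=1$, and with $K=3\kappa^2$ in general by Minkowski's inequality. The vectors $u$ span a space with at least $p$ elements, so each row occurs at most $n/p$ times. In (b), Theorem \ref{thm:size} therefore gives $\liminf v_n>0$.

\emph{Step 2 (the bias).} Let $\beta_0=0$. As a function of the index, the residual has first and second derivatives $-w_i$ and $w_i'$ at zero, where
\[
w_i=d_i+(1-d_i)\lambda_0^2,\qquad w_i'=(1-d_i)(\lambda_0-2\lambda_0^3).
\]
This follows from $\lambda'(x)=-x\lambda(x)-\lambda(x)^2$. Direct calculation gives
\[
\ell:=\E m_i^2=\E w_i=\frac{1+\lambda_0^2}2,\qquad
\E w_im_i=\frac{\lambda_0-\lambda_0^3}2,\qquad
\mu:=\E w_i'=\frac{\lambda_0-2\lambda_0^3}2.
\]
Put $S_w=n^{-1/2}\sum_iw_iX_i=n^{-1/2}\sum_i(w_i-\ell)X_i$. As in Step 2 of Lemma \ref{lem:expand}, typically $\|S_w\|\lesssim\sqrt p$ and
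\begin{equation}\label{conc2}
n^{-1}\textstyle\sum_iw_i'X_iX_i^\top=\mu I+\tO(\sqrt{p/n}),\qquad
n^{-1}\sum_im_i^2X_iX_i^\top=\ell I+\tO(\sqrt{p/n}).
\end{equation}
By \eqref{mle}, $\sqrt n\,\hat b=S/\ell+\tO(p/\sqrt n)$. Expand the residuals to second order and bound the cubic remainder by (B1). Typically,
\[
U_n(\infty)=\bar U+\tO(p^{3/2}/n),\qquad
\bar U=\frac1{\sqrt n}\Bigl(\sum_im_i+\mathcal Q\Bigr),\qquad
\mathcal Q=-\frac{S_w^\top S}{\ell}+\frac{\mu\|S\|^2}{2\ell^2}.
\]
The moments above give
\[
\E\mathcal Q=\frac p\ell\Bigl(-\E w_im_i+\frac\mu2\Bigr)=-\frac{\lambda_0p}{4\ell}.
\]
Also $\mathrm{Var}(\mathcal Q)=O(p)$. Indeed, both terms of $\mathcal Q$ are bilinear forms in independent centered pairs, and their matrix is a projection of rank $p$.

\emph{Step 3 (proof of (a)).} The variable $W_n(\infty)$ is centered normal with variance at most one. Both it and $\bar U$ have bounded second moments and are typically $\tO(1)$. Split $\E\{\bar U-W_n(\infty)\}$ according to whether the typical events occur and whether the coupling error exceeds $\varepsilon$. This yields
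\[
\frac{\lambda_0p}{4\ell\sqrt n}=|\E\bar U|\lesssim\varepsilon+p^{3/2}/n+n^{-3/2}.
\]
The last two terms are $O(n^{-1/4})$ times $p/\sqrt n$, which proves (a).

\emph{Step 4 (proof of (b)).} Here $p/\sqrt n=\kappa/\sqrt2$, so $U_n(\infty)$ converges in law to $N(-\lambda_0\kappa/(4\sqrt2\ell),\ell)$. We claim that $\E^*KS_n^*\le5$ with probability tending to one. By \eqref{psi}, it suffices to bound by $4$ the expected maximal absolute value, over $A\in\cC(\hat b)$, of
\[
n^{-1/2}\sum_{i\in A}V_im_i-\bar x_A^\top S^*,\qquad
\bar x_A=n^{-1}\sum_{i\in A}X_i,\qquad S^*=n^{-1/2}\sum_iV_im_iX_i.
\]
Since $\ell<1$, typically $n^{-1}\sum_im_i^2\le1$, and Doob's inequality bounds the contribution of the first term by $2$. By \eqref{conc2}, the conditional covariance of $S^*$ is typically at most $I$. By Bessel's inequality, $\|\bar x_{A'}-\bar x_A\|^2\le|A'\setminus A|/n$ for $A\subset A'$. The Sudakov--Fernique comparison with Brownian motion on $[0,1]$ thus bounds the contribution of the second term by $2$. This proves the claim.

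By Markov's inequality, $\hat\pi\le5/|U_n(\infty)|$ with probability tending to one. Taking $\kappa$ large proves (b).

\emph{Step 5 (proof of (c)).} Let $n=2n_0+1$. Take $X_i=0$ on a set $A_0$ of size $n_0$, $X_i=1$ on another set of size $n_0$, and $X_*=1/n$ for the remaining observation. Then $K=3$ is admissible and $h\le3/n$. The scores vanish on $A_0$, so the variational formula in \eqref{lowvar}, applied to the whole sample, gives $v_n^2\ge n_0\ell/n\ge1/4$.

Typically $\hat b=1+\tO(n^{-1/2})$. The nonempty members of the chain are then $A_0$, $A_0\cup\{*\}$ and the whole sample. On these sets $\hat G_A/\hat H$ equals $0$, $O(n^{-2})$ and $1+O(n^{-2})$, respectively. The fitted residuals on $A_0$ equal $m_i$. By the likelihood equation, those with $X_i=1$ sum to $-m_*(\hat\theta)/n$. Put
\[
\varsigma^2=\sum_{i\in A_0}m_i^2,\qquad \xi_n=\varsigma^{-1}\sum_{i\in A_0}m_i,\qquad u=m_*/\sqrt{n_0\ell}.
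\]
Then $u$ and $\xi_n$ are independent. Typically $u=\tO(n^{-1/2})$, $\varsigma^2=n_0\ell\{1+\tO(n^{-1/2})\}$, and
\begin{align*}
\sqrt n\,KS_n/\varsigma&=\max(|\xi_n|,|\xi_n+u|)+\tO(1/n),\\
\sqrt n\,KS_n^*/\varsigma&=\max(|\xi|,|\xi+uV_*|)+\tO(1/n).
\end{align*}
The second line holds with conditional probability at least $1-1/n$, and $\xi$ and $V_*$ are independent standard normal variables given the data.

For real $a$, the event $\max(|\xi|,|\xi+a|)\le x$ is the event $-x+a_-\le\xi\le x-a_+$. Since $\E|V_*|=\lambda_0$,
\[
\P^*(\sqrt n\,KS_n^*/\varsigma>x)=2\Phi(-x)+\lambda_0|u|\phi(x)+\tO(1/n),
\]
uniformly for $x$ near $x_\tau=\Phi^{-1}(1-\tau/2)$. By monotonicity, on the typical event the test accepts when $\xi_n$ lies in the interval
\[
\bigl[-x_\tau-\lambda_0|u|/2+u_-,\ \ x_\tau+\lambda_0|u|/2-u_+\bigr]
\]
and rejects otherwise, except possibly when $\xi_n$ is within $\tO(1/n)$ of an endpoint.

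We now use the theorem of \citet{Hall1987}. For $n_0$ i.i.d.\ centered variables with a finite third moment and a nonzero absolutely continuous component, Student's statistic $t$ has distribution function $\Phi(x)+n_0^{-1/2}P(x)\phi(x)+o(n_0^{-1/2})$ uniformly in $x$, where $P$ is an even polynomial. The variables $m_i$, $i\in A_0$, satisfy these conditions. Since $\xi_n=t\{1+(t^2-1)/n_0\}^{-1/2}$, the same expansion holds for $\xi_n$ on compact sets. The terms involving $P$ cancel between the two endpoints, up to $\tO(1/n)$. Conditioning on $u$ gives
\[
\P(\hat\pi\le\tau)=\tau+(1-\lambda_0)\phi(x_\tau)\E|u|+o(n^{-1/2}).
\]
Finally, $\E|m_*|\to\lambda_0$ and $n_0\ell\sim n(1+\lambda_0^2)/4$, which proves (c).
\end{proof}

\end{document}
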